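# Necessary and Sufficient Conditions for the Solvability of Quasimonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems whose bifunction vanishes on the diagonal, is upper semicontinuous in its first argument, and is convex and lower semicontinuous in its second. Iusem and Sosa characterized solvability for pseudomonotone bifunctions in reflexive Banach spaces. Their condition is not necessary for quasimonotone bifunctions, and it is not sufficient in any nonreflexive space. We give necessary and sufficient conditions for quasimonotone bifunctions in arbitrary Banach spaces, in a theorem which contains theirs. In any Hausdorff topological vector space, we also characterize the compact convex sets which contain a solution of a quasimonotone problem. As an application we obtain a theorem of the alternative for upper semicontinuous quasimonotone variational inequalities with convex weak* compact values.

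**Keywords:** Equilibrium problems, quasimonotone bifunctions, nonreflexive spaces, theorems of the alternative.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hausdorff topological vector space $X$. We are concerned with the equilibrium problem

$$\text{EP: find } x\in K \text{ with } f(x,y)\ge 0 \text{ for every } y\in K.$$

Unless otherwise stated, $f:K\times K\to\mathbb R$ has the following properties.

- **P1:** $f$ vanishes on the diagonal.
- **P2:** every $f(x,\cdot)$ is convex and lower semicontinuous.
- **P3:** every $f(\cdot,y)$ is upper semicontinuous.

In a Banach space these refer to the norm topology. The model covers convex minimization, Nash equilibria and variational inequalities [4]. The bifunction is *pseudomonotone* if it satisfies P4 below, and *quasimonotone* if it satisfies the weaker property Q.

- **P4:** $f(x,y)\ge0$ implies $f(y,x)\le0$.
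- **Q:** $f(x,y)>0$ implies $f(y,x)\le0$.

Ky Fan [10] solved EP for compact $K$. Brezis, Nirenberg and Stampacchia [5] and Blum and Oettli [4] replaced compactness by coercivity conditions, which are sufficient but not necessary. Iusem and Sosa [14] then introduced the following condition.

- **P5:** whenever $\{x^k\}\subset K\setminus\{0\}$, $\|x^k\|\to\infty$, and $x^k/\|x^k\|$ converges weakly to some $d$ with $f(y,y+d)\le0$ for all $y\in K$, there are $u^k\in K$ such that $\|u^k\|<\|x^k\|$ and $f(x^k,u^k)\le0$ for large $k$.

**Theorem 1.1** ([14], Theorem 3.12). *If $X$ is a reflexive Banach space and $f$ satisfies P1–P4, then EP has a solution if and only if P5 holds.*

Iusem, Kassay and Sosa [13] relaxed the convexity and continuity assumptions. For quasimonotone problems, sufficient conditions were given in [1, 2, 3, 6, 11]. In particular, P5 remains sufficient for quasimonotone $f$ in reflexive spaces, even when P3 is weakened to the upper sign property; see Castellani and Giuli [6] and Cotrina and García [7, Proposition 5.3]. The necessity statements known to us in this line of work assume pseudomonotonicity. The asymptotic results of [8] reach some nonreflexive spaces, but require the unit ball to be compact in a coarser topology. Criteria of a different kind, based on finite intersection and transfer properties, appear in [16].

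Neither pseudomonotonicity nor reflexivity can simply be relaxed in Theorem 1.1. On $K=\mathbb R$, the quasimonotone bifunction $f(x,y)=x^2(y-x)$ has the solution $0$, while P5 fails along $x^k=-k$. In every nonreflexive space there is a monotone problem which satisfies P5 and has no solution (Proposition 3.6).

We overcome both obstacles by means of two relations. Fix any $\theta\in(0,1)$ for the whole paper.

**Definition 1.2.** Let $u,x\in K$. We say that

- $u$ *blocks* $x$ if $f(x,u)\le0$;
- $u$ *resists* $x$ if $f(u,(1-\theta)u+\theta x)\ge0$.

A set blocks (resists) $x$ if one of its points does.

Blocking is the relation used in P5. A solution of EP resists every point. Our central result is a converse in which the resisting point may depend on $x$:

> *Let $X$ be any Banach space and let $f$ satisfy P1–P3 and Q. Then EP has a solution if and only if some separable weakly compact subset of $K$ resists every point of $K$.*

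This is part of Theorem 3.4, which also gives an asymptotic criterion containing Theorem 1.1. Under the same assumptions, it shows that EP is solvable whenever a weakly compact set blocks every point, and under P4 this is necessary as well. Unlike the condition in [5], this one involves no strict inequality, so it does not confine the solution set to a compact set. Unlike the condition in [4], it does not need a nonempty core. For monotone operators it corresponds to Simons' notion of strong maximality [17], which is known for subdifferentials and for maximal monotone operators of type (NI) [18]. In the quasimonotone case we keep P3, and we do not claim our results under the upper sign property alone.

Section 2 studies restrictions of EP to subsets of $K$. The main new steps are Lemmas 2.5 and 2.6. Section 3 contains the existence theorems, with examples showing the need for their restrictions. Section 4 treats variational inequalities.

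## 2 Equilibrium problems and restricted problems

For $x,y\in K$ put

$$L(x)=\{z\in K: f(x,z)\le0\},\quad A(x)=\{z\in K: f(x,z)<0\},\quad O(y)=\{z\in K: f(z,y)<0\}.$$

For $D\subset K$, a *solution on $D$* is a point $x\in D$ with $A(x)\cap D=\emptyset$. Property Q says that $y\notin L(x)$ implies $x\in L(y)$. The existence proofs use P1–P3 only through the following immediate consequences.

- **F1:** $L(x)$ is closed and convex, and $x\in L(x)\setminus A(x)$.
- **F2:** if $u\in L(x)$, $y\in A(x)$ and $\lambda\in(0,1]$, then $(1-\lambda)u+\lambda y\in A(x)$. In particular $A(x)$ is convex.
- **F3:** if $y\in A(x)$ and $z\in K$, then $(1-\lambda)y+\lambda z\in A(x)$ for small $\lambda>0$.
- **F4:** $O(y)$ is open in $K$.

We use Krein's theorem, by which the closed convex hull of a weakly compact subset of a Banach space is weakly compact [15]. We also use Ky Fan's lemma.

**Lemma 2.1** ([9], Lemma 1). *Let $D$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $G(y)\subset D$ be closed for each $y\in D$. If $\operatorname{co}F\subset\bigcup_{y\in F}G(y)$ for every finite $F\subset D$, then $\bigcap_{y\in D}G(y)\neq\emptyset$.*

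The next two lemmas are known, and we include their short proofs. The argument for Lemma 2.3(b) is due to Aussel and Hadjisavvas [1], and was adapted to bifunctions by Bianchi and Pini [3].

**Lemma 2.2.** *Let $D\subset K$ be convex and $x\in D$. If $x\in L(w)$ for all $w\in D$ in a neighborhood of $x$, then $x$ is a solution on $D$. Here P3 is needed only along segments.*

**Proof:** Suppose $y\in A(x)\cap D$, and let $w=(1-\lambda)x+\lambda y$. For small $\lambda>0$ we have $y\in A(w)$ and $x\in L(w)$. Then F2 gives $w\in A(w)$, contrary to F1. □

**Lemma 2.3.** *Let $D\subset K$ be nonempty and convex. There is a solution on $D$ in each of these cases:*

*(a) $D$ is compact;*

*(b) $X$ is a Banach space, $D$ is weakly compact, and Q holds;*

*(c) $D$ is compact, P4 holds, and P3 is assumed only along segments.*

**Proof:** (a) Apply Lemma 2.1 to $G(y)=D\setminus O(y)$. The covering condition holds because $F\subset A(x)$ and $x\in\operatorname{co}F$ would give $x\in A(x)$.

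(b) The sets $G(y)=D\cap L(y)$ are weakly closed. If they satisfy the covering condition, they have a common point, and Lemma 2.2 applies. Otherwise there are a finite $F\subset D$ and $x\in\operatorname{co}F$ with $x\notin\bigcup_{y\in F}L(y)$. Every $w\in D$ near $x$ also lies outside this closed union. By Q we get $F\subset L(w)$, hence $x\in L(w)$, and again Lemma 2.2 applies.

(c) Take $G(y)$ as in (b). If $x\in\operatorname{co}F$ and $f(y,x)>0$ for all $y\in F$, then P4 gives $F\subset A(x)$, which is impossible. So the covering condition holds, and Lemmas 2.1 and 2.2 finish the proof. □

We say that $x\in K$ *clears* a set $C\subset K$ if

$$(1-t)x+tu\notin L(x)\qquad\text{for all } u\in C,\ t\in(0,1].$$

In that case $C$ does not block $x$. The following lemma is a variant of the core argument of [4] and [14, Lemma 3.7], using only one direction. It does not need P3.

**Lemma 2.4.** *Let $x$ be a solution on a convex set $D\subset K$, and let $y\in A(x)$ and $C\subset K$. If $(1-\varepsilon)C+\varepsilon y\subset D$ for some $\varepsilon\in(0,1)$, then $x$ clears $C$.*

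**Proof:** Suppose $p=(1-t)x+tu\in L(x)$ with $u\in C$ and $t\in(0,1]$. Put $\tau=t/(1-\varepsilon+t\varepsilon)\in(0,1]$. Then

$$(1-\tau\varepsilon)p+\tau\varepsilon y=(1-\tau)x+\tau\big((1-\varepsilon)u+\varepsilon y\big).$$

The left side lies in $A(x)$ by F2, and the right side lies in $D$. This is a contradiction. □

In a nonreflexive space we cannot enlarge a weakly compact set by a ball and keep it weakly compact. We can enlarge it in countably many directions, and the standard technique of separable reduction shows that this is enough.

**Lemma 2.5.** *Let $X$ be a Banach space, let Q hold, and suppose that EP has no solution. Let $C\subset K$ be nonempty and weakly compact, and let $S\subset C$ be separable. Then some $x\in K$ is not blocked by $C$ and clears $\overline{\operatorname{co}}\,S$.*

**Proof:** By Krein's theorem we may assume that $C$ is convex. Write $N(z,\rho)=\{w\in K:\|w-z\|<\rho\}$.

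There is a countable set $Z\subset K$ which contains a point of $C$ and a dense subset of $S$, is closed under midpoints, and has the following properties for all $z,y\in Z$ and all rational $\rho>0$ and $\varepsilon\in(0,1)$.

1. If $N(z,\rho)\subset O(y')$ for some $y'\in K$, then this holds for some $y'\in Z$.
2. If $N(z,\rho)\subset O((1-\varepsilon)u+\varepsilon y)$ for some $u\in C$, then this holds for some $u\in C\cap Z$.

Indeed, a countable set generates countably many requirements. Each involves at most two of its points and is met by adding one point. We add these points, repeat, and take the union of the resulting increasing sequence of countable sets.

The norm closure $\overline Z$ is a closed convex subset of $K$. If $x\in\overline Z$ belongs to a set $G$ open in $K$, then $x\in N(z,\rho)\subset G$ for some $z\in Z$ and some rational $\rho$. Since $A(x)\ne\emptyset$ for all $x\in K$, properties 1 and 2 yield, for every $x\in\overline Z$:

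- (α) $A(x)\cap Z\neq\emptyset$.
- (β) If $y\in Z$, $\varepsilon\in(0,1)$ is rational, and $(1-\varepsilon)u+\varepsilon y\in A(x)$ for some $u\in C$, then this holds for some $u\in C\cap Z$.

Let $C_0=C\cap\overline Z$. This set is nonempty and contains $\overline{\operatorname{co}}\,S$. Write $Z=\{y_n:n\ge1\}$, choose rationals $\varepsilon_n\in(0,1)$ with $\varepsilon_n\|y_n\|\to0$, and set

$$D=\overline{\operatorname{co}}\,\bigcup_{n\ge1}\big((1-\varepsilon_n)C_0+\varepsilon_ny_n\big)\subset\overline Z .$$

The union lies in the weakly compact set $[0,1]C+(\{0\}\cup\{\varepsilon_ny_n:n\ge1\})$. Hence $D$ is weakly compact, and Lemma 2.3(b) gives a solution $x$ on $D$.

By (α), $y_n\in A(x)$ for some $n$. By Lemma 2.4, $x$ clears $C_0$. If some $u\in C$ blocked $x$, then $(1-\varepsilon_n)u+\varepsilon_ny_n\in A(x)$ by F2. By (β) the same would hold with some $u\in C_0$, giving a point of $A(x)\cap D$. This is impossible. □

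The last lemma passes from blocking to resisting.

**Lemma 2.6.** *Let Q hold. Let $C\subset K$ be bounded and $x\in K$, and suppose that $C\cup\{x\}$ contains no solution of EP. Assume that for each $t\in(0,1]$ there is a neighborhood $U$ of $0$ with*

$$\big((1-t)x+tC+U\big)\cap L(x)=\emptyset. \tag{1}$$

*Assume also that $C$ is compact, or that $X$ is a Banach space and $C$ is separable. Then every neighborhood of $x$ contains a point of $K$ which $C$ does not resist.*

**Proof:** We may assume $C\neq\emptyset$. Consider the affine maps $h_u(v)=(1-\theta)u+\theta v$ and the closed convex set

$$W=\{v\in K: h_u(v)\in L(u)\text{ for all }u\in C\}.$$

We must find $v$ near $x$ with $h_u(v)\in A(u)$ for all $u\in C$.

*Step 1. If $y\in A(x)$, then $x+\sigma(y-x)\in W$ for all small $\sigma>0$.*

By F4 there is a neighborhood $V$ of $0$ with $(x+V+V)\cap K\subset O(y)$. As $C$ is bounded, we can fix $t\in(0,1-\theta]$ with $t(C-x)\subset V$. Take $U$ as in (1). Let $\sigma\in(0,1)$ be so small that $(1-t)\sigma(y-x)\in U\cap V$, and put $v=x+\sigma(y-x)$.

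Given $u\in C$, consider

$$w=tu+(1-t)v=(1-t)x+tu+(1-t)\sigma(y-x).$$

Then $w\in O(y)$, that is, $y\in A(w)$. Also $w\notin L(x)$ by (1), so $x\in L(w)$ by Q.

Suppose that $w\notin L(u)$. Then $u\in L(w)$ by Q, so $[u,x]\subset L(w)$. But $w$ is a convex combination of a point of $[u,x]$ and of $y$, with positive weight on $y$. Thus $w\in A(w)$ by F2, which is impossible.

Hence $w\in L(u)$. Since $\theta\le1-t$, we obtain $h_u(v)\in[u,w]\subset L(u)$. The choice of $\sigma$ did not depend on $u$, so $v\in W$.

*Step 2. For every $z\in K$, each neighborhood of $x$ contains some $v\in W$ with $h_u(v)\in A(u)$ for all $u\in C\cap O(z)$.*

Pick $y\in A(x)$. By F3 there is $\lambda\in(0,1)$ with $y'=(1-\lambda)y+\lambda z\in A(x)$. For $\sigma\in(0,1)$ put

$$v=x+\sigma(y'-x),\qquad v'=x+\frac{\sigma(1-\lambda)}{1-\sigma\lambda}(y-x).$$

By Step 1 both points lie in $W$ when $\sigma$ is small. Moreover $v=(1-\sigma\lambda)v'+\sigma\lambda z$. For $u\in C\cap O(z)$ we have $h_u(v')\in L(u)$, and $h_u(z)\in A(u)$ by F2. A second use of F2 gives $h_u(v)\in A(u)$.

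*Step 3. Conclusion.*

The sets $O(z)$, $z\in K$, cover $C$, because $C$ contains no solution. If $C$ is compact, extract a finite subcover $O(z_1),\dots,O(z_m)$. Take the corresponding points $v_1,\dots,v_m$ from Step 2, and let $v$ be their average.

If $X$ is a Banach space and $C$ is separable, extract a countable subcover $O(z_n)$, $n\ge1$. Take the corresponding points $v_n$ in a small ball about $x$, and let $v=\sum_{n\ge1}2^{-n}v_n$.

In both cases $v$ can be made as close to $x$ as we wish. For each $n$, it is a convex combination of $v_n$, with positive weight, and a point of $W$. Given $u\in C$, choose $n$ with $u\in O(z_n)$. Then F2 gives $h_u(v)\in A(u)$. □

**Remark 2.7.** Condition (1) holds whenever $x$ clears a compact set $C$, since the compact set $(1-t)x+tC$ is then disjoint from the closed set $L(x)$. In a Banach space the same is true for weakly compact $C$, because $L(x)$ is weakly closed.

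## 3 Existence results

Our first theorem holds in every Hausdorff topological vector space, and it locates a solution.

**Theorem 3.1.** *Let $f$ satisfy P1–P3, and let $C\subset K$ be nonempty, compact and convex.*

*(a) If $C$ blocks every point of $K$, then $C$ contains a solution of EP.*

*(b) Under Q, the set $C$ contains a solution of EP if and only if it resists every point of $K$.*

*(c) Under P4, the set $C$ contains a solution of EP if and only if it blocks every point of $K$. For this, P3 is needed only along segments.*

**Proof:** A solution resists every point, and under P4 it also blocks every point. This gives necessity in (b) and (c).

For finite $F\subset K$ and $\varepsilon\in(0,1)$, define the compact convex set

$$D_\varepsilon=(1-\varepsilon)C+\varepsilon\operatorname{co}(C\cup F).$$

By compactness of $C\times\operatorname{co}(C\cup F)$, every set which is open in $K$ and contains $C$ also contains $D_\varepsilon$ for small $\varepsilon$.

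(a), (b). Suppose that $C$ contains no solution. Choose a finite $F$ with $C\subset\bigcup_{y\in F}O(y)$, and then $\varepsilon$ such that this union contains $D_\varepsilon$. Lemma 2.3(a) gives a solution $x$ on $D_\varepsilon$. Some $y\in F$ lies in $A(x)$, so $x$ does not solve EP, and $x$ clears $C$ by Lemma 2.4. This proves (a). Under Q, Remark 2.7 and Lemma 2.6 give a point which $C$ does not resist. This proves (b).

(c) Suppose that $C$ blocks every point, and fix a nonempty finite $F\subset K$. Lemma 2.3(c) gives a solution $x_\varepsilon$ on $D_\varepsilon$. Since $C$ blocks $x_\varepsilon$, Lemma 2.4 shows that $F\cap A(x_\varepsilon)=\emptyset$. By P4, $x_\varepsilon\in\bigcap_{y\in F}L(y)$. This closed set meets every $D_\varepsilon$, so it meets $C$. By compactness, $C$ meets $\bigcap_{y\in K}L(y)$, and Lemma 2.2 applies. □

In a Banach space, part (c) can be applied with the weak topology. It therefore holds for weakly compact convex $C$.

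From now on $X$ is a Banach space, and $K_r=\{x\in K:\|x\|\le r\}$. We consider only values of $r$ for which $K_r\neq\emptyset$.

**Definition 3.2.** For a nonempty closed convex set $M\subset K$, we introduce two conditions.

- **B($M$):** there is a weakly compact $C\subset M$ which blocks every point of $M\setminus C$.
- **R($M$):** there are a weakly compact $C\subset M$ and a separable $S\subset C$ such that $S$ resists every point of $M\setminus C$.

A sequence $\{x^k\}\subset K$ is *escaping* if $\|x^k\|\to\infty$ and $\operatorname{dist}(x^k,L(y))\to0$ for every $y\in K$. The asymptotic conditions are the following.

- **B$_\infty$:** every escaping sequence has a term $x^k$ which is blocked by some $u\in K$ with $\|u\|<\|x^k\|$.
- **R$_\infty$:** there is a separable $S\subset K$ with this property: for every escaping sequence there is $\varepsilon>0$ such that, for infinitely many $k$, some $u^k\in S$ with $\|u^k\|\le\|x^k\|-\varepsilon$ resists $x^k$.

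If $X$ is separable, one can take $S=C$ in R($M$) and $S=K$ in R$_\infty$. We first compare these conditions with P5.

**Proposition 3.3.** *If $X$ is reflexive, then B($K_r$) and R($K_r$) always hold, and P5 implies B$_\infty$.*

**Proof:** For the first assertion take $C=K_r$. Next, let $\{x^k\}$ be escaping. Passing to a subsequence, assume $\|x^k\|\ge1$ and $x^k/\|x^k\|\rightharpoonup d$. Given $y\in K$, choose $l^k\in L(y)$ with $\|l^k-x^k\|\to0$. The points $y+(l^k-y)/\|x^k\|$ lie in $L(y)$ and converge weakly to $y+d$. Hence $y+d\in L(y)$. Thus P5 applies to the subsequence, and gives a term blocked by a point of smaller norm. □

We now come to the main theorem.

**Theorem 3.4.** *Let $X$ be an arbitrary Banach space, and let $f$ satisfy P1–P3 and Q. The following statements are equivalent.*

*(i) EP has a solution.*

*(ii) R($K$) holds.*

*(iii) R$_\infty$ holds, and R($K_r$) holds for arbitrarily large $r$.*

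*(iv) B$_\infty$ or R$_\infty$ holds, and, for arbitrarily large $r$, B($K_r$) or R($K_r$) holds.*

*Moreover, B($K$) implies (i). If $f$ satisfies P4, then (i) is equivalent to B($K$), and also to:*

*(v) B$_\infty$ holds, and B($K_r$) holds for arbitrarily large $r$.*

**Proof: Necessity.** Let $x^*$ solve EP. Taking $C=S=\{x^*\}$, $u^k=x^*$ and $r\ge\|x^*\|$, we obtain (ii) and (iii). Under P4 the same choices give B($K$) and (v). Each of (iii) and (v) implies (iv).

**Sufficiency of B($K$) and of R($K$).** Suppose that EP has no solution. An empty $C$ cannot satisfy either condition. So let $C\subset K$ be nonempty and weakly compact, and let $S\subset C$ be separable.

Take $x$ from Lemma 2.5. It is not blocked by $C$. Since every point blocks itself, $x\notin C$. Hence B($K$) fails.

The point $x$ also clears $\overline{\operatorname{co}}\,S$, which is separable and weakly compact. By Remark 2.7 and Lemma 2.6, the neighborhood $X\setminus C$ of $x$ contains a point of $K$ which $S$ does not resist. Hence R($K$) fails.

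**Sufficiency of (iv).** Choose $r_k\to\infty$ such that B($K_{r_k}$) or R($K_{r_k}$) holds for each $k$. The preceding part, applied with $K_{r_k}$ in place of $K$, gives a solution $x^k$ on $K_{r_k}$. Suppose that EP has no solution. We show that both asymptotic conditions fail.

Pick $y\in A(x^k)$. If $u\in K$ and $\|u\|<r_k$, then $(1-\varepsilon)u+\varepsilon y\in K_{r_k}$ for small $\varepsilon>0$. Lemma 2.4 therefore gives

$$u\notin L(x^k)\qquad\text{for all }u\in K\text{ with }\|u\|<r_k. \tag{2}$$

Since $x^k\in L(x^k)$, it follows that $\|x^k\|=r_k$. By Q, it also follows that $x^k\in L(u)$ whenever $\|u\|<r_k$. Thus $\{x^k\}$ is escaping, and (2) shows that B$_\infty$ fails.

Now let $S\subset K$ be separable, and put $S_k=\{u\in S:\|u\|\le r_k-1/k\}$. For $t\in(0,1]$, every point of $(1-t)x^k+tS_k$ has norm at most $r_k-t/k$. By (2), condition (1) holds for $x^k$ and $S_k$, with $U$ the open ball of radius $t/k$. Lemma 2.6 gives $v^k\in K$, not resisted by $S_k$, with $\|v^k-x^k\|<1/k$.

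The sequence $\{v^k\}$ is escaping. If $\varepsilon>0$ and $k\ge2/\varepsilon$, then every $u\in S$ with $\|u\|\le\|v^k\|-\varepsilon$ belongs to $S_k$, and so does not resist $v^k$. Hence R$_\infty$ fails too. □

Every point resists itself, so the equivalence of (i) and (ii) gives the statement displayed in the introduction. Combining the theorem with Proposition 3.3 gives the reflexive case.

**Corollary 3.5.** *Let $X$ be reflexive, and let $f$ satisfy P1–P3 and Q. Then EP has a solution if and only if R$_\infty$ holds. Under P4, this is also equivalent to B$_\infty$.*

Theorem 1.1 follows, since P5 implies B$_\infty$, and under P4 any solution can serve as $u^k$ in P5.

We next show that the restrictions in Theorem 3.4 are needed.

**Proposition 3.6.** *For each of the following items there is a problem which satisfies P1–P3, has no solution, and has the stated properties.*

1. *$X$ is any prescribed nonreflexive Banach space, and P4, P5, B$_\infty$ and R$_\infty$ hold. So the conditions on $K_r$ cannot be omitted.*
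2. *$K=\mathbb R^2$, and a two-point set resists every point. So Q cannot be omitted.*
3. *$X$ is a Hilbert space, Q holds, and a weakly compact subset of $K$ resists every point. So separability of $S$ cannot be omitted.*
4. *$K=\mathbb R^2$, Q holds, and there is a two-point set $C$ such that:*
   - *for every $x$, some $u\in C$ has $f(u,x)\ge0$, so $\theta=1$ is not allowed;*
   - *every $x$ is blocked or resisted by $C$, so the two relations cannot be mixed pointwise;*
   - *every $x\ne0$ is resisted by a point of smaller norm, so the margin $\varepsilon$ in R$_\infty$ is needed.*

**Proof:** 1. By James' theorem [15], some $\xi\in X^*$ of norm one does not attain its norm. Let $f(x,y)=\langle\xi,y-x\rangle$, and let $K$ be the closed unit ball. There is no solution, and the three asymptotic conditions hold vacuously. With $K=X$ there is still no solution, and P5 and B$_\infty$ still hold: every $x\neq0$ has $\langle\xi,x\rangle>-\|x\|$, so it is blocked by a point of smaller norm.

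2. For $x=(s,t)$ let $f(x,y)=\langle(\cos s,\sin s),y-x\rangle$. There is no solution. The point $(0,0)$ resists $x$ if $s\ge0$, and $(\pi,0)$ resists $x$ if $s\le\pi$.

3. Let $H=\ell^2(\Gamma)$ with $\Gamma$ uncountable, with unit vectors $e_\gamma$ and nonnegative cone $H_+$. Let $K=\mathbb R\times H\times H_+$. Write $s(x)$ for the first component of $x$, and $q_\gamma(x)$ for the $\gamma$-th coordinate of its third component. Put $u_\gamma=(0,e_\gamma,0)$, and define

$$f(u_\gamma,y)=\max\{s(y),-q_\gamma(y)\},\qquad f(x,y)=s(y)-s(x)\quad\text{for all other }x.$$

P1 and P2 are clear. P3 holds because a continuous function of $x$ has been increased only on a closed discrete set. Since $f(x,y)>0$ implies $s(y)>s(x)$, Q holds. The points $y=(s(x)-1,0,e_\gamma)$ show that no $x$ is a solution.

The set $\{0\}\cup\{u_\gamma:\gamma\in\Gamma\}$ is weakly compact. Each $x\in K$ has $q_\gamma(x)=0$ for some $\gamma$, and then $u_\gamma$ resists $x$.

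4. Use the Euclidean norm. For $x=(s,t)$ and $y=(s',t')$, let

$$p(x,y)=e^s(s'-s)+t'-t,\qquad q(x,y)=t-t'.$$

Let $f_0=p$ if $t>0$, $f_0=q$ if $t<0$, and $f_0=\max\{p,q\}$ if $t=0$. Put $a=(0,-1)$, $b=(0,0)$ and $C=\{a,b\}$. Define $f(x,\cdot)=f_0(x,\cdot)$ for $x\ne a$, and

$$f(a,y)=\max\{f_0(a,y),t'\}=\max\{-1-t',\,t'\}.$$

Then P1–P3 hold. For $x\neq a$, the point $y=(s-2e^{-s},t+1)$ gives $f(x,y)=-1$. Also $f(a,(0,-\tfrac12))<0$. So there is no solution.

To check Q, let $g(s,t)=e^s+t$. If $f_0(x,y)>0$, then either $t\ge0$ and $g(y)>g(x)$, by convexity of $g$, or $t'<t\le0$. Neither possibility is compatible with either of the corresponding possibilities for $(y,x)$. So $f_0$ satisfies Q. Further,

$$f(x,a)=-se^s-1-t<0\qquad\text{whenever }t>0. \tag{3}$$

The only pairs at which $f$ is positive and $f_0$ is not are $(a,y)$ with $t'>0$. By (3), $f$ satisfies Q as well.

We have $f(a,x)\ge0$ if $t\ge0$, and $f(b,x)\ge0$ if $t\le0$. If $t\le0$, then $b$ resists $x$. If $t>0$, then $a$ blocks $x$ by (3), and $(s,0)$ resists $x$. These facts give the three assertions. □

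## 4 Applications

Let $X$ be a Banach space. Throughout this section, $T:K\to\mathcal P(X^*)$ is norm-to-weak* upper semicontinuous, with nonempty convex weak* compact values. We consider

$$\text{VIP: find }x\in K\text{ and }\xi\in T(x)\text{ with }\langle\xi,y-x\rangle\ge0\text{ for every }y\in K.$$

Put $f(x,y)=\max_{\xi\in T(x)}\langle\xi,y-x\rangle$. P1 and P2 are clear. P3 follows from upper semicontinuity, because $T$ maps a convergent sequence together with its limit onto a weak* compact, hence bounded, set. By the minimax theorem, VIP and EP have the same solutions.

The operator $T$ is quasimonotone (pseudomonotone) exactly when $f$ is. By homogeneity, $u$ resists $x$ if and only if $f(u,x)\ge0$, so $\theta$ plays no role here.

The lemma of the alternative in [14, Theorem 4.3] gives a sufficient condition for finite dimensional convex minimization. In the following theorem the two cases exclude each other, and the space is arbitrary.

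**Theorem 4.1.** *If $T$ is quasimonotone, then exactly one of the following statements holds.*

1. *VIP has a solution.*
2. *For every separable weakly compact $C\subset K$ there is $x\in K$ such that $\langle\xi,x-u\rangle<0$ for all $u\in C$ and all $\xi\in T(u)$.*

**Proof:** If $x^*$ is a solution, then statement 2 fails for $C=\{x^*\}$. If statement 2 fails for some $C$, then R($K$) holds with $S=C$, and Theorem 3.4 gives a solution. □

Finitely many values of $T$ can thus guarantee solvability, and they also locate a solution.

**Corollary 4.2.** *Let $T$ be quasimonotone, and let $u_i\in K$ and $\xi_i\in T(u_i)$ for $i=1,\dots,m$. If the system $\langle\xi_i,x-u_i\rangle<0$, $i=1,\dots,m$, has no solution $x\in K$, then $\operatorname{co}\{u_1,\dots,u_m\}$ contains a solution of VIP.*

**Proof:** This polytope resists every point of $K$, so Theorem 3.1(b) applies. □

Among operators for which VIP has no solution, the conclusion of Theorem 3.1(b), required on all closed convex subsets, characterizes quasimonotonicity.

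**Proposition 4.3.** *Suppose that VIP has no solution. Then $T$ is quasimonotone if and only if, for every closed convex $M\subset K$, each segment in $M$ which resists all points of $M$ contains a solution on $M$.*

**Proof:** Necessity is Theorem 3.1(b), applied on $M$. Conversely, suppose that $f(a,b)>0$ and $f(b,a)>0$. By homogeneity, $[a,b]$ is disjoint from the closed set $L(a)\cap L(b)$. For small $\delta>0$, so is

$$M=\{x\in K:\operatorname{dist}(x,[a,b])\le\delta\}.$$

Hence $[a,b]$ resists every point of $M$. A solution on $M$ lying in $[a,b]$ would solve VIP by F2, so there is none. □

We close with a nonreflexive example, in which the blocking point is obtained by truncation.

**Corollary 4.4.** *Let $\mu$ be a $\sigma$-finite measure, and let $T:L^1(\mu)\to L^\infty(\mu)$ be quasimonotone and norm-to-weak\* continuous. Suppose that $a\le b$ in $L^1(\mu)$ and*

$$\int T(x)\,\big[(x-b)^+-(a-x)^+\big]\,d\mu\ge0\qquad\text{for all }x\in L^1(\mu).$$

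*Then $T$ has a zero. If $T$ is pseudomonotone, it has a zero $x$ with $a\le x\le b$.*

**Proof:** Take $K=L^1(\mu)$. The convex set $C=\{u:a\le u\le b\}$ is weakly compact by the Dunford–Pettis theorem. The hypothesis says that each $x$ is blocked by $x-(x-b)^++(a-x)^+\in C$. Thus B($K$) holds, and Theorem 3.4 gives a solution, which is a zero of $T$. The last assertion follows from Theorem 3.1(c) in the weak topology. □

## References

[1] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, Journal of Optimization Theory and Applications 121 (2004) 445–450.

[2] M. Bianchi, N. Hadjisavvas, S. Schaible, Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities, Journal of Optimization Theory and Applications 122 (2004) 1–17.

[3] M. Bianchi, R. Pini, Coercivity conditions for equilibrium problems, Journal of Optimization Theory and Applications 124 (2005) 79–92.

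[4] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student 63 (1994) 123–145.

[5] H. Brezis, L. Nirenberg, G. Stampacchia, A remark on Ky Fan's minimax principle, Bollettino della Unione Matematica Italiana 6 (1972) 293–300.

[6] M. Castellani, M. Giuli, Refinements of existence results for relaxed quasimonotone equilibrium problems, Journal of Global Optimization 57 (2013) 1213–1227.

[7] J. Cotrina, Y. García, Equilibrium problems: existence results and applications, Set-Valued and Variational Analysis 26 (2018) 159–177. Numbering follows arXiv:1701.00152.

[8] F. Fakhar, H.R. Hajisharifi, Z. Soltani, Noncoercive and noncontinuous equilibrium problems: existence theorem in infinite dimensional spaces, arXiv:2301.13759 (2023).

[9] K. Fan, A generalization of Tychonoff's fixed point theorem, Mathematische Annalen 142 (1961) 305–310.

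[10] K. Fan, A minimax inequality and applications, in O. Shisha (Ed.), Inequalities III, Academic Press, New York, 1972, pp. 103–113.

[11] A.P. Farajzadeh, J. Zafarani, Equilibrium problems and variational inequalities in topological vector spaces, Optimization 59 (2010) 485–499.

[12] R.C. James, Weakly compact sets, Transactions of the American Mathematical Society 113 (1964) 129–140.

[13] A.N. Iusem, G. Kassay, W. Sosa, On certain conditions for the existence of solutions of equilibrium problems, Mathematical Programming 116 (2009) 259–273.

[14] A.N. Iusem, W. Sosa, New existence results for equilibrium problems, Nonlinear Analysis 52 (2003) 621–635. Numbering follows the preprint of May 21, 2001.

[15] R.E. Megginson, An Introduction to Banach Space Theory, Springer, New York, 1998.

[16] R. Nessah, G. Tian, Existence of solution of minimax inequalities, equilibria in games and fixed points without convexity and compactness assumptions, Journal of Optimization Theory and Applications 157 (2013) 75–95.

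[17] S. Simons, Minimax and Monotonicity, Lecture Notes in Mathematics 1693, Springer, Berlin, 1998.

[18] M.D. Voisei, C. Zălinescu, Strongly-representable monotone operators, Journal of Convex Analysis 16 (2009) 1011–1033.
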